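# The cost of variational flows built from iterated random functions

Claude

*Autonomous unpublished manuscript*

## Abstract

MixFlows built from iterated random functions (IRFs) converge to their target without tuning, but existing theory does not say whether the same maps could be combined more efficiently. We study all flows that arrange target-preserving random maps in a fixed tree, with each map independent of those below it, and we measure cost in map evaluations. We show that their expected total variation error is governed by nonnegative approximate solutions of a Poisson equation. The mean of the solution determines the cost of sampling, and its maximum determines the cost of density evaluation. The resulting lower bound is nonasymptotic, holds for each target and each absolutely continuous reference, and requires neither reversibility nor mixing. It is nearly attained: if any such flow with preassigned weights has sampling cost $D$ and density cost $N$, then an average of backward IRF MixFlows matches its error to within $2\delta$ at costs $O(1+D/\delta)$ and $O(N/\delta^2)$. We use this approach to compare the four flows of Xu and Campbell. Up to a fixed additive loss in accuracy, the forward flow is at most quadratically shorter than the backward flow. For IRFs derived from involutive MCMC, even an optimally chosen stream saves at most a square root in cost. Examples show that both exponents are sharp.

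## 1 Introduction

Variational inference approximates a target distribution by one that supports both i.i.d. sampling and density evaluation. The second operation distinguishes it from Markov chain Monte Carlo (MCMC), and is needed for evidence lower bounds and importance weights. A variational family therefore has two computational costs, and a convergence guarantee alone controls neither.

MixFlows [1] average the pushforwards of a reference distribution under target-preserving bijections, an idea that also appears in Neal's work on importance sampling [2]. Building on [2, 3], Xu and Campbell [4] derived such bijections from involutive MCMC kernels and combined them in four ways: homogeneous, forward, backward and ensemble. They proved convergence results for the first three and an error bound for the fourth. In their experiments the forward flow often reaches a given accuracy at a shorter length than the backward flow, although its density costs quadratically more to evaluate. They left a theoretical comparison open.

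Two lines of earlier work bear on this question. The first counts mixture components. Mixing $M$ distributions improves their average Kullback–Leibler divergence by at most $\log M$ [5], and averages of likelihood ratios over independent draws need a sample size exponential in that divergence, provided that the log ratio concentrates [6]. These bounds ignore the work needed to reach each component. The second line concerns Markov chains indexed by trees [7]. The closest result to ours is due to Weibel [8]: for a stationary reversible chain with compact transition operator and conditionally independent branches, the path minimizes the variance of the unweighted average among trees of a given size. That result does not cover total variation error, general weights, or branches that share randomness, as those of the forward flow do.

In this work we bound what can be achieved by any fixed tree of the random maps. Our contributions are the following.

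1. We prove a lower bound on the error at given sampling and density costs, for each individual target, reference and IRF, provided that each map is independent of those below it (Theorem 3.2). A weaker bound holds when the weights are trained after the maps are drawn.

2. We show that an average of backward flows nearly attains the bound in both costs at once (Theorem 4.1).

3. We compare the backward flow with the forward and ensemble flows at equal density cost (Theorem 4.3). For involutive IRFs, we also compare it with flows that use arbitrary streams, including homogeneous MixFlows (Theorem 4.4). Section 5 gives examples showing that these comparisons are sharp.

## 2 Background

Let $\pi$ be a target distribution on $\mathcal X$, let $q_0\ll\pi$ be a reference, and put $h=dq_0/d\pi$. Integrals, norms and inner products are taken under the target. For a distribution $q$ with $\rho=dq/d\pi$,
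$$
\mathrm{TV}(q,\pi)=\tfrac12\|\rho-1\|_1=\int(\rho-1)_+=\int(1-\rho)_+ .
$$
When $q$ is random, we write $\operatorname{err}(q)=\mathbb E\,\mathrm{TV}(q,\pi)$.

### 2.1 Iterated random functions

An IRF [9] is a family of maps $f_\theta$ together with a parameter distribution $\mu$. Throughout, each $f_\theta$ is a $\pi$-preserving bijection up to null sets, and $(\theta,x)\mapsto f_\theta^{\pm1}(x)$ is measurable. For $\theta\sim\mu$, define
$$
P\phi=\mathbb E[\phi\circ f_\theta],\qquad R\phi=\mathbb E[\phi\circ f_\theta^{-1}].
$$
These operators preserve integrals, contract every $L^p$ norm, and are adjoint to each other. The chain with kernel $P$ started from $q_0$ has density $R^th$ with respect to $\pi$ at time $t$. We do not assume irreducibility.

### 2.2 MixFlows

For i.i.d. parameters drawn from $\mu$, the forward, backward and ensemble flows of [4] are
$$
\overrightarrow q_T=\frac1T\sum_{t=1}^T(f_{\theta_t}\circ\cdots\circ f_{\theta_1})q_0,\qquad
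\overleftarrow q_T=\frac1T\sum_{t=1}^T(f_{\theta_1}\circ\cdots\circ f_{\theta_t})q_0,
$$
$$
\widetilde q_T^{(M)}=\frac1M\sum_{m=1}^M(f_{\theta^{(m)}_T}\circ\cdots\circ f_{\theta^{(m)}_1})q_0 .
$$
The forward flow is called the IRF MixFlow in [4]. The homogeneous MixFlow is obtained from either of the first two by fixing all parameters to one value.

### 2.3 Involutive IRFs

An involutive MCMC kernel $K$ draws an auxiliary variable $v$, proposes $(x',v')$ by applying an involution to $(x,v)$, and accepts with probability $\min(1,r)$, where $r$ is the Metropolis–Hastings ratio. As in [4], we take $v$ to have an invertible conditional CDF transform $w\in[0,1)^d$.

The associated IRF acts on states $s=(x,w,u,a)$, where $u\in[0,1)^d$ and $a\in[0,1)$. Its target is $\bar\pi=\pi\otimes\mathrm{Leb}$, and
$$
f_\theta=\mathsf H\circ\mathsf S\circ\tau_\theta .
$$

- The shift $\tau_\theta$ adds $\theta=(\theta_v,\theta_a)$ to $(u,a)$ modulo one. The distribution $\mu$ is uniform.
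- The swap $\mathsf S$ exchanges $w$ and $u$.
- The Metropolis step $\mathsf H$ sends $s$ to $(x',w',u,a/r)$ if $a<r$, and otherwise fixes $s$.

All three maps preserve $\bar\pi$, and $\mathsf H$ is an involution. We use the reference $q_0\otimes\mathrm{Leb}$, so $h$ depends only on $x$. Errors are measured on the augmented space, where the flow density is available.

Let $\Pi$ denote conditional expectation given $x$. For functions $\phi$ of $x$ alone,
$$
P\phi=K\phi=\Pi(\phi\circ\mathsf H),\qquad
\|\phi-\phi\circ\mathsf H\|_2^2=2\langle\phi,(I-K)\phi\rangle. \tag{1}
$$

## 3 Lower bounds for branching MixFlows

We first define a class that contains all four flows. Proofs of the results in Sections 3–5 are in Appendix A.

Fix a finite tree with root $\varnothing$. Give each non-root vertex $j$ a label $\theta_j$, and write $f_j=f_{\theta_j}$. Set $F_\varnothing=\mathrm{id}$, and $F_j=F_i\circ f_j$ when $j$ is a child of $i$. Choose measurable weights $\alpha_i:\mathcal X\to[0,1]$ with $\sum_i\alpha_i=1$.

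The *branching MixFlow* $q$ draws $X\sim q_0$, selects vertex $i$ with probability $\alpha_i(X)$, and returns $F_i(X)$. Its density ratio is
$$
\rho=\frac{dq}{d\pi}=\sum_i(\alpha_ih)\circ F_i^{-1}. \tag{2}
$$
Evaluating (2) takes one inverse map per edge. We therefore define the *density cost* $N$ to be the number of edges. The *sampling cost* $D\le N$ is the mean depth of the selected vertex.

| Flow | Tree, with labels read from the root | $N$ | $D$ |
|---|---|---|---|
| Backward | One path $\theta_1,\dots,\theta_T$ | $T$ | $(T+1)/2$ |
| Forward | One path $\theta_t,\dots,\theta_1$ for each $t\le T$ | $T(T+1)/2$ | $(T+1)/2$ |
| Ensemble | $M$ independent paths of length $T$ | $MT$ | $T$ |
| Homogeneous | One path with a constant label | $T$ | $(T+1)/2$ |

The weights are uniform on the leaves in the middle two rows, and on the non-root vertices in the other two.

**Assumption 3.1.** Each label $\theta_j$ has law $\mu$ and is independent of the collection of labels of the strict descendants of $j$.

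The first three rows satisfy this assumption. It permits labels on different branches to be shared, antithetic or stratified.

The quantity that governs these flows is
$$
\Lambda(N,D)=\inf\Big\{\tfrac12\|h-1-(I-R)\psi\|_1:\ 0\le\psi\le N,\ \int\psi\le D\Big\}. \tag{3}
$$
We abbreviate $\Lambda(N)=\Lambda(N,\infty)$.

The equation in (3) comes from the theory of stopping rules [10, 11]. If the chain from $q_0$ is stopped at an integrable stopping time, with expected occupation measure $\psi\,d\pi$, then its final law has density $h-(I-R)\psi$ and its mean duration is $\int\psi$. The constraint $\psi\le N$ limits how much time the chain may spend in any region, relative to that region's target mass.

**Theorem 3.2.** *Let $q$ be a branching MixFlow with density cost $N$ that satisfies Assumption 3.1.*

*(a) If the weights are nonrandom and the sampling cost is $D$, then*
$$
\operatorname{err}(q)\ge\Lambda(N,D).
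$$

*(b) If the weights are arbitrary measurable functions of all the labels, then for every $\delta>0$,*
$$
\operatorname{err}(q)\ge\Lambda\big(N/(2\delta)\big)-\delta .
$$

The idea behind (a) is that an accurate flow has little use for an edge carrying a density ratio above one. We discard the excess at every vertex, and the total discarded mass is exactly the total variation error. The expected remaining loads add up to an admissible $\psi$. Part (b) covers, for example, weights fitted by maximizing the evidence lower bound.

The next result relates $\Lambda$ to familiar quantities. Let $\beta(T)=\frac12\|\frac1T\sum_{t=1}^TR^th-1\|_1$ be the total variation error of the time-averaged law of the chain.

**Proposition 3.3.** *For all $N,D,b>0$ and integers $T\ge1$,*
$$
\Lambda(\infty,T)\le\beta(T)\le\Lambda(\infty,D)+D/T,
$$
$$
\int(h-N-1)_+\le\Lambda(N),\qquad \Lambda(bT,T)\le\beta(T)+\int(h-b)_+ .
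$$

Thus the constraint on $D$ alone describes the time-averaged mixing time from $q_0$. The constraint on $N$ contains the entropy obstruction of [5, 6]. For $d$-fold products of fixed factors with KL divergence $\kappa\in(0,\infty)$, the law of large numbers for $\log h$ under $q_0$ gives $\Lambda(e^{cd})\to1$ whenever $c<\kappa$. Section 5 shows that the required density cost can be of the order of the larger of the two obstructions, or of their product.

## 4 Comparing variational flows based on IRFs

### 4.1 Multi-stream backward IRF MixFlows

Let $\widehat q_{M,T}$ be the average of $M$ independent backward flows of length $T$. Its density cost is $MT$ and its sampling cost is $(T+1)/2$. It uses the same tree as the ensemble flow, but gives weight to every non-root vertex.

**Theorem 4.1.** *For all finite $N,D\ge0$ and integers $M,T\ge1$,*
$$
\operatorname{err}(\widehat q_{M,T})\le\Lambda(N,D)+\frac DT+\sqrt{\frac N{MT}} .
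$$

No boundedness or moment condition on $h$ is needed. Together with Theorem 3.2, this bounds what any other tree can gain.

**Corollary 4.2.** *Let $q$ satisfy Assumption 3.1, with density cost $N\ge1$ and $\operatorname{err}(q)\le\varepsilon$. Let $0<\delta\le1$.*

*(a) Suppose that the weights are nonrandom and the sampling cost is $D$. Then some $\widehat q_{M,T}$ has error at most $\varepsilon+2\delta$, sampling cost at most $1+D/(2\delta)$, and density cost at most $3N/\delta^2$. Also, $\operatorname{err}(\overleftarrow q_n)\le\varepsilon+2\delta$ for all $n\ge N/\delta^2$.*

*(b) If the weights depend on the labels, then $\operatorname{err}(\overleftarrow q_n)\le\varepsilon+3\delta$ for all $n\ge N/\delta^3$.*

### 4.2 Forward and ensemble IRF MixFlows

By Corollary 4.2, a backward flow of length at least $T^2/\delta^2$ matches the forward flow of length $T$ to within $2\delta$. We can also compare the flows at exactly equal density cost.

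**Theorem 4.3.** *Let $q$ be a forward or ensemble flow with $M$ components and density cost $N$. Then*
$$
\operatorname{err}(\overleftarrow q_N)\le3\sqrt{\operatorname{err}(q)+1/M}.
$$

Consider any sequence of targets, references and IRFs along which one of these flows has vanishing error and a diverging number of components. The backward flow with the same density budget then has vanishing error too. The converse is false (Proposition 5.4).

### 4.3 Homogeneous MixFlows and tuned streams

Constant or optimized labels fall outside Assumption 3.1. For involutive IRFs, we can bound their advantage as well.

**Theorem 4.4.** *In the setting of Section 2.3, let $q$ be any branching MixFlow whose edges carry arbitrarily chosen maps $f_\theta$ or $f_\theta^{-1}$. If its costs are $N$ and $D$, then the backward flow with an i.i.d. stream satisfies*
$$
\operatorname{err}(\overleftarrow q_n)\le\mathrm{TV}(q,\bar\pi)+\sqrt{\frac{ND}{2n}}\qquad\text{for all }n\ge1 .
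$$

Since $D\le N$, tuning the stream saves at most a square root in cost, up to a fixed additive loss in accuracy. For a homogeneous flow of length $T$, the last term is at most $T/\sqrt n$. This is analogous to the square-root limit on accelerating a Markov chain by lifting [12].

### 4.4 Discussion

**Choosing a flow.** Among flows that satisfy Assumption 3.1 and have preassigned weights, the multi-stream backward flow is nearly optimal in both costs. Its length should be set by the mean of $\psi$, and its total size by the maximum. A comparison at equal length can favor the forward flow by a quadratic factor, but its quadratic density cost absorbs that gain.

**Scope.** We count one evaluation per edge of a fixed tree. The bounds do not cover layers that fail to preserve the target, as in annealing. They also do not cover algorithms that choose which branches to evaluate from the query point, or that compose maps in closed form. For involutive IRFs they concern the augmented distribution, whose $x$-marginal may be more accurate.

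## 5 Examples

### 5.1 Involutive examples

The first example models a reference that has captured only a minor mode. Take $\mathcal X=\{0,1\}$, $\pi(1)=p$ and $q_0=\delta_1$. Let $v$ be uniform on $[0,1)$. The involution leaves $v$ unchanged and flips $x$ exactly when $v<\eta$.

**Proposition 5.1.** *Let $0<p\le1/2$ and $0<\eta\le1/4$. For this involutive IRF,*
$$
\Lambda(N)\ge1-p-p\eta N,\qquad
\operatorname{err}(\overrightarrow q_T)\le\frac2{\eta T}+\frac3{\sqrt{pT}} .
$$

The chain mixes in order $1/\eta$ steps and $h\le1/p$, but the density cost must be of order at least their product. With $p=\eta=1/m$, error $1/4$ is reached at forward length $O(m)$ and requires backward length $\Omega(m^2)$. The quadratic relation between the two lengths is therefore sharp.

For the second example, let $x$ be a uniform angle on the circle and let $h(x)=1+\cos x$. Use random-walk Metropolis, with involution $(x,v)\mapsto(x+\eta v,-v)$ and standard Gaussian $v$.

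**Proposition 5.2.** *For this involutive IRF, $\Lambda(N,D)\ge(1-\eta^2D)/4$. For each fixed shift with $\theta_v\in(0,1)$ and each $\varepsilon>0$, there is a constant $c$ such that the homogeneous MixFlow of length $\lceil c/\eta\rceil$ has error at most $\varepsilon$ for all sufficiently small $\eta$.*

A constant stream thus attains the quadratic saving allowed by Theorem 4.4. It does so by replacing diffusive motion with persistent motion, as in lifted chains [12]. Neal [2] suggested that nonrandom streams might improve efficiency.

### 5.2 Finite examples

The remaining examples use uniform targets on finite sets.

**Proposition 5.3.** *On $\mathbb Z_m$, let $q_0=\delta_0$ and $f_\theta(x)=x+\theta$, with $\theta$ uniform. For $1\le N\le m$, a flow covered by Theorem 3.2(a) has density cost $N$ and error $1-N/m$, while*
$$
\Lambda(N)\ge(1-1/m)(1-N/m).
$$
*If $MT=km$, with $k$ and then $m$ sufficiently large, then $\operatorname{err}(\widehat q_{M,T})\ge1/(3\sqrt k)$.*

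Hence Theorem 3.2(a) can be tight up to a factor tending to one. Taking $N=m$ shows that the order $\delta^{-2}$ in Corollary 4.2(a) is necessary.

**Proposition 5.4.** *On $\mathbb Z_2\times\mathbb Z_m$, with $m\ge4$, let $q_0=\delta_0$ and $f_\theta(x)=x+\theta$, where $\theta\sim\mathrm{Bernoulli}(1/m)\otimes\mathrm{Unif}$. Then $\Lambda(3m)=0$, so the backward flow reaches error $1/4$ at density cost $O(m)$. The forward and ensemble flows need density cost $\Omega(m^2)$ to reach that error.*

Finally, let $\mathcal X=\mathbb Z_T\cup\{*\}$ and $q_0=\delta_*$. Let $f_0$ rotate the cycle by one step and fix $*$. Let $f_1$ be $f_0$ followed by the transposition of $0$ and $*$. Take $\theta\sim\mathrm{Bernoulli}(k/T)$.

**Proposition 5.5.** *For this IRF, with $k$ and then $T$ sufficiently large,*
$$
\operatorname{err}(\overrightarrow q_T)\le\frac1k,\qquad
\operatorname{err}(\overleftarrow q_{T(T+1)/2})\ge\frac1{2\sqrt k}.
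$$

So the square root in Theorem 4.3 cannot be improved for the forward flow.

## 6 Conclusion

For branching MixFlows that satisfy Assumption 3.1 and have preassigned weights, sampling and density evaluation are governed by the mean and the maximum of one approximate solution of the Poisson equation. An average of backward flows attains both costs, up to factors that depend only on the permitted additive loss in accuracy. For involutive IRFs, tuning the stream can save a square root in cost and no more. Larger gains require leaving this model, for example through intermediate targets or adaptive evaluation of the tree.

## References

[1] Z. Xu, N. Chen and T. Campbell. MixFlows: principled variational inference via mixed flows. *ICML*, 2023.

[2] R. Neal. How to view an MCMC simulation as a permutation, with applications to parallel simulation and improved importance sampling. arXiv:1205.0070, 2012.

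[3] I. Murray and L. Elliott. Driving Markov chain Monte Carlo with a dependent random stream. arXiv:1204.3187, 2012.

[4] Z. Xu and T. Campbell. Asymptotically exact variational flows via involutive MCMC kernels. *NeurIPS*, 2025. arXiv:2506.02162.

[5] T. Jaakkola and M. Jordan. Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*, 1998.

[6] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability* 28, 2018.

[7] I. Benjamini and Y. Peres. Markov chains indexed by trees. *Annals of Probability* 22, 1994.

[8] J. Weibel. Ergodic theorem for branching Markov chains indexed by trees with arbitrary shape. *Journal of Applied Probability* 62, 2025.

[9] P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review* 41, 1999.

[10] H. Rost. The stopping distributions of a Markov process. *Inventiones Mathematicae* 14, 1971.

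[11] L. Lovász and P. Winkler. Mixing times. In *Microsurveys in Discrete Probability*, 1998.

[12] F. Chen, L. Lovász and I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.

[13] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics* 8, 1958.

[14] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics* 104, 1986.

[15] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proofs

### A.1 Decomposition into bounded loads

Fix a realization of the maps and weights, and let $C(i)$ be the set of children of $i$. Working from the leaves to the root, define
$$
Z_i=\alpha_ih+\sum_{j\in C(i)}\ell_j\circ f_j^{-1},\qquad
\ell_i=\min(Z_i,1),\qquad o_i=(Z_i-1)_+ .
$$

**Lemma A.1.** *For any target-preserving bijections $f_j$,*
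$$
h-1=\sum_{j\ne\varnothing}(\ell_j-\ell_j\circ f_j^{-1})+\sum_io_i-(1-\ell_\varnothing). \tag{4}
$$
*Moreover,*
$$
\sum_i\int o_i=\int(1-\ell_\varnothing)=\mathrm{TV}(q,\pi),\qquad
\sum_{j\ne\varnothing}\int\ell_j\le D. \tag{5}
$$

*Proof.* Summing $Z_i=\ell_i+o_i$ over all vertices gives (4).

For nonnegative numbers $a$ and $b_j$,
$$
\min\Big(1,a+\sum_j\min(1,b_j)\Big)=\min\Big(1,a+\sum_jb_j\Big).
$$
Without truncation, the recursion computes (2) at the root. Induction therefore gives $\ell_\varnothing=\min(\rho,1)$, so $\int(1-\ell_\varnothing)=\mathrm{TV}(q,\pi)$. Integrating (4) gives the same value for $\sum_i\int o_i$.

Induction also shows that $\int\ell_j$ is at most the sum of $\int\alpha_ih$ over the subtree rooted at $j$. Summing over $j\ne\varnothing$ counts each vertex $i$ as many times as its depth, which gives the last inequality. ∎

### A.2 Proof of Theorem 3.2

**(a)** Put
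$$
\psi_j=\mathbb E\ell_j,\qquad \psi=\sum_{j\ne\varnothing}\psi_j . \tag{6}
$$
Then $0\le\psi\le N$, and $\int\psi\le D$ by (5). The function $\ell_j$ depends only on the labels of strict descendants of $j$. Assumption 3.1 therefore gives $\mathbb E[\ell_j\circ f_j^{-1}]=R\psi_j$. Taking expectations in (4) and using (5),
$$
\tfrac12\|h-1-(I-R)\psi\|_1\le\operatorname{err}(q). \tag{7}
$$

**(b)** We first dualize (3). The residual there has integral zero, so
$$
\tfrac12\|h-1-(I-R)\psi\|_1=\sup_{0\le\phi\le1}\big\{\langle\phi,h-1\rangle-\langle\phi-P\phi,\psi\rangle\big\}. \tag{8}
$$
Sion's theorem [13] permits exchanging an infimum and a supremum over convex sets when one set is compact and the function is affine and continuous in each argument. Apply it to $\{0\le\psi\le N\}$ with the weak $L^2$ topology and $\{0\le\phi\le1\}$ with the $L^\infty$ topology. This gives
$$
\Lambda(N)=\sup_{0\le\phi\le1}\{\langle\phi,h-1\rangle-Nc(\phi)\},\qquad c(\phi)=\int(\phi-P\phi)_+ . \tag{9}
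$$

Fix $0\le\phi\le1$. Define $m_i=\phi$ at the leaves, and elsewhere
$$
m_i=\max\Big(\phi,\max_{j\in C(i)}m_j\circ f_j^{-1}\Big).
$$
Then $0\le m_i\le1$ and $m_\varnothing=\max_i\phi\circ F_i^{-1}$. These functions do not involve the weights, so $m_j$ is independent of $\theta_j$.

Let $Q_i=\mathbb E\|m_i-\phi\|_2^2$. Measure preservation and independence give
$$
\mathbb E\|m_j\circ f_j^{-1}-\phi\|_2^2
=\mathbb E\|m_j-\phi\circ f_j\|_2^2
=Q_j+2\mathbb E\langle m_j,\phi-P\phi\rangle
\le Q_j+2c(\phi).
$$
Pointwise, $(m_i-\phi)^2\le\sum_{j\in C(i)}(m_j\circ f_j^{-1}-\phi)^2$. Hence $Q_i\le\sum_{j\in C(i)}(Q_j+2c(\phi))$, and induction yields $Q_\varnothing\le2Nc(\phi)$.

For every choice of weights,
$$
\int h\phi=\sum_i\int\big((\alpha_ih)\circ F_i^{-1}\big)\big(\phi\circ F_i^{-1}\big)
\le\int\rho\,m_\varnothing\le\int m_\varnothing+\mathrm{TV}(q,\pi).
$$
Taking expectations and applying Cauchy–Schwarz,
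$$
\operatorname{err}(q)\ge\langle\phi,h-1\rangle-\sqrt{2Nc(\phi)}
\ge\langle\phi,h-1\rangle-\frac N{2\delta}c(\phi)-\delta .
$$
Now take the supremum over $\phi$ and use (9). ∎

### A.3 Proof of Proposition 3.3

Let
$$
A_T=\frac1T\sum_{t=1}^TR^t,\qquad G_T=\frac1T\sum_{t=1}^T\sum_{k=0}^{t-1}R^k,
$$
so that $(I-R)G_T=I-A_T$. The function $\psi=G_T\min(h,b)$ satisfies $0\le\psi\le bT$ and $\int\psi\le T$. Its residual is
$$
(I-A_T)(h-b)_++A_Th-1 .
$$
This proves the bound on $\Lambda(bT,T)$. The same choice with $b=\infty$ gives $\Lambda(\infty,T)\le\beta(T)$.

Conversely, suppose that $h-1=(I-R)\psi+e$ with $\psi\ge0$. Then
$$
A_Th-1=(R\psi-R^{T+1}\psi)/T+A_Te,
$$
which gives the upper bound on $\beta(T)$. If $\psi\le N$, then $e\ge h-1-N$. Since $\int e=0$, we get $\frac12\|e\|_1=\int e_+\ge\int(h-N-1)_+$. ∎

### A.4 Error of the multi-stream backward flow

We use the standard martingale decomposition associated with the Poisson equation, as in [14]. Define the positive semidefinite quadratic form
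$$
\mathcal V(\psi)=\|\psi\|_2^2-\|R\psi\|_2^2=\langle\psi+R\psi,\psi-R\psi\rangle .
$$

**Lemma A.2.** *If $\psi\ge0$ is bounded and $e=h-1-(I-R)\psi$, then*
$$
\operatorname{err}(\widehat q_{M,T})\le\frac{\|e\|_1}2+\frac{\|\psi\|_1}T+\frac12\sqrt{\frac{\mathcal V(\psi)}{MT}} .
$$

*Proof.* Draw $X_0\sim\pi$ independently of the streams. Set $X_0^m=X_0$ and $X_t^m=f^{-1}_{\theta_t^{(m)}}(X_{t-1}^m)$. Each sequence is a stationary chain with kernel $R$, and the sequences are independent given $X_0$. By (2),
$$
\operatorname{err}(\widehat q_{M,T})=\frac12\mathbb E\Big|\frac1{MT}\sum_{m,t}(h-1)(X_t^m)\Big| .
$$
With $d_t^m=\psi(X_t^m)-R\psi(X_{t-1}^m)$, we have
$$
\sum_{t=1}^T(h-1)(X_t^m)=\sum_{t=1}^Te(X_t^m)+\big[R\psi(X_0)-R\psi(X_T^m)\big]+\sum_{t=1}^Td_t^m .
$$
The first two terms have expected absolute values at most $T\|e\|_1$ and $2\|\psi\|_1$.

Within a stream, the $d_t^m$ are martingale differences. Across streams, they are conditionally independent and centered given $X_0$. They are therefore pairwise orthogonal, and each has second moment $\mathcal V(\psi)$. Cauchy–Schwarz completes the proof. ∎

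*Proof of Theorem 4.1.* Let $\psi$ be admissible in (3), with residual $e$. If $\|e\|_1\le2$, then
$$
\mathcal V(\psi)\le2N\int(\psi-R\psi)_+=N\|h-1-e\|_1\le4N .
$$
Lemma A.2 then bounds the error by $\|e\|_1/2+D/T+\sqrt{N/(MT)}$. This bound is trivial if $\|e\|_1>2$. Take the infimum over $\psi$. ∎

*Proof of Corollary 4.2.* In case (a), Theorem 3.2 gives $\Lambda(N,D)\le\varepsilon$. Apply Theorem 4.1 with
$$
T=\max(1,\lceil D/\delta\rceil),\qquad M=\lceil N/(\delta^2T)\rceil .
$$
The error is at most $\varepsilon+2\delta$, the sampling cost is $(T+1)/2\le1+D/(2\delta)$, and $MT\le N/\delta^2+T\le3N/\delta^2$. For the second claim, take $M=1$ and $T=n$, and use $D\le N$.

In case (b), put $N'=N/(2\delta)$. Then $\Lambda(N',N')=\Lambda(N')\le\varepsilon+\delta$, and $N'/n\le\delta^2/2$. Apply Theorem 4.1 again. ∎

### A.5 Proof of Theorem 4.3

Let $\varepsilon=\operatorname{err}(q)$, and take $\psi$ from (6). Both flows have $D/N=1/M$, so (7) and Lemma A.2 give
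$$
\operatorname{err}(\overleftarrow q_N)\le\varepsilon+\frac1M+\frac12\sqrt{\mathcal V(\psi)/N}. \tag{10}
$$
Put $y=\varepsilon+1/M$. It suffices to prove $\mathcal V(\psi)\le6Ny$. Indeed, (10) is then at most $y+\sqrt{3y/2}\le3\sqrt y$ when $y\le1$, and the theorem is trivial when $y>1$.

**Forward flow.** Here $M=T$. Each leaf has load $\bar h/T$, where $\bar h=\min(h,T)$, and no further truncation occurs before the root. Thus $\psi=G_T\bar h$.

Put $b=A_T\bar h$. Then
$$
\psi\le\bar h+Tb,\qquad R\psi\le Tb,\qquad\psi-R\psi=\bar h-b\le\bar h .
$$
Since $b\le A_Th=\mathbb E\rho$, Jensen's inequality gives $\int(b-1)_+\le\varepsilon$. Using $\bar h\le T$ and $\int\bar h\le1$,
$$
\mathcal V(\psi)\le\int(\bar h+2Tb)\bar h\le T+2T(1+T\varepsilon).
$$
As $N\ge T^2/2$, we obtain $\mathcal V(\psi)/N\le6/T+4\varepsilon\le6y$.

**Ensemble flow.** Here all labels are independent. Fix a vertex $i$ and a point $x$. Then $Z=Z_i(x)$ is a nonnegative constant plus the sum of the independent variables $Y_j=\ell_j(f_j^{-1}x)\in[0,1]$, $j\in C(i)$. Write $\ell=\min(Z,1)$ and $o=(Z-1)_+$.

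The Efron–Stein inequality [15, Theorem 3.1] states that a square-integrable function $U$ of independent variables satisfies $\operatorname{Var}U\le\sum_j\mathbb E(U-U_j)^2$, for any square-integrable functions $U_j$ that do not depend on the $j$th variable. Take $U=o$ and $U_j=(Z-Y_j-1)_+$. This yields
$$
\operatorname{Var}o\le\mathbb E\sum_j\min(o,Y_j)^2\le\mathbb E[\min(o,1)Z]\le2\,\mathbb Eo,
$$
because $Z=1+o$ when $o>0$. Also $\operatorname{Cov}(\ell,o)=(1-\mathbb E\ell)\mathbb Eo\le\mathbb Eo$. Hence
$$
\sum_{j\in C(i)}\operatorname{Var}Y_j=\operatorname{Var}Z\le\operatorname{Var}\ell+4\,\mathbb Eo. \tag{11}
$$

Let $W_i=\int\operatorname{Var}(\ell_i(x))\,\pi(dx)$. Measure preservation gives
$$
\int\operatorname{Var}Y_j=\mathbb E\|\ell_j\|_2^2-\|R\psi_j\|_2^2=W_j+\mathcal V(\psi_j).
$$
Integrate (11) and sum over $i$. The terms $W_j$ with $j\ne\varnothing$ cancel, so (5) gives
$$
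\sum_{j\ne\varnothing}\mathcal V(\psi_j)\le W_\varnothing+4\varepsilon\le5\varepsilon .
$$
The last step uses $W_\varnothing\le\mathbb E\|1-\ell_\varnothing\|_2^2\le\varepsilon$. Finally, convexity of $\mathcal V$ gives $\mathcal V(\psi)\le N\sum_j\mathcal V(\psi_j)\le5N\varepsilon$. ∎

### A.6 Proof of Theorem 4.4

Apply Lemma A.1 on the augmented space. If $f_j=f_\theta$, set $J_j=\ell_j\circ\tau_\theta^{-1}\circ\mathsf S$. If $f_j=f_\theta^{-1}$, set $J_j=\ell_j$. The shift and the swap fix $x$ and preserve the uniform law of the other coordinates. In both cases, therefore,
$$
\Pi(\ell_j-\ell_j\circ f_j^{-1})=\Pi(J_j-J_j\circ\mathsf H).
$$
Let $J=\sum_jJ_j$ and $g_1=\Pi(J-J\circ\mathsf H)$. We have $0\le J\le N$ and $\int J\le D$. Applying $\Pi$ to (4) gives
$$
\|h-1-g_1\|_1\le2\,\mathrm{TV}(q,\bar\pi). \tag{12}
$$

Since $J\ge0$, we have $\|J-J\circ\mathsf H\|_2^2\le2\|J\|_2^2\le2ND$. Since $\mathsf H$ is a measure-preserving involution, every $\phi\in L^2(\pi)$ satisfies
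$$
\langle g_1,\phi\rangle^2=\tfrac14\langle J-J\circ\mathsf H,\phi-\phi\circ\mathsf H\rangle^2\le ND\,\langle\phi,(I-K)\phi\rangle,
$$
by Cauchy–Schwarz and (1). This is a Kipnis–Varadhan condition [14].

For $y>0$, take $\phi=((1+y)I-K)^{-1}g_1$. Then $0\le\langle\phi,(I-K)\phi\rangle\le\langle g_1,\phi\rangle$, so $\langle g_1,\phi\rangle\le ND$. Let $\nu$ be the spectral measure of $g_1$ for the self-adjoint operator $K$. Sending $y\downarrow0$ shows that $\nu(\{1\})=0$ and
$$
\int\frac{\nu(d\lambda)}{1-\lambda}\le ND .
$$
For $-1\le\lambda<1$,
$$
\frac1n\sum_{s,t=1}^n\lambda^{|s-t|}
=\frac{1+\lambda}{1-\lambda}-\frac{2\lambda}{1-\lambda}\cdot\frac1n\sum_{k=0}^{n-1}\lambda^k
\le\frac2{1-\lambda}.
$$
By (1) and adjointness, the stationary chain $(X_t)$ with kernel $R$ has $\mathbb E[g_1(X_s)g_1(X_t)]=\langle g_1,K^{|s-t|}g_1\rangle$. Consequently,
$$
\mathbb E\Big(\frac1n\sum_{t=1}^ng_1(X_t)\Big)^2\le\frac{2ND}n .
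$$
Combine this with (12) and $\operatorname{err}(\overleftarrow q_n)=\frac12\mathbb E|\frac1n\sum_t(h-1)(X_t)|$. ∎

### A.7 Proof of Proposition 5.1

For $\phi=\mathbf 1\{x=1\}$ we have $\langle\phi,h-1\rangle=1-p$ and $c(\phi)=p\eta$. The lower bound follows from (9).

For the upper bound, put
$$
g=h-1,\qquad\sigma^2=\|g\|_2^2=\frac{1-p}p,\qquad\gamma=\frac\eta{1-p}\le\frac12,\qquad\lambda=1-\gamma .
$$
Conditionally on proposing a flip, one step multiplies the expectation of $g$ by $-p/(1-p)$. Thus $Kg=\lambda g$. Define
$$
g_t=g\circ f_{\theta_1}^{-1}\circ\cdots\circ f_{\theta_t}^{-1},\qquad z_t=g_t-R^tg,\qquad\xi_t=\langle z_t,g\rangle/\sigma^2 .
$$
Then $\rho-1=\frac1T\sum_tg_t$, $\mathbb Ez_t=0$ and $\mathbb E\|z_t\|_2^2\le\sigma^2$. The mean-zero functions of $x$ form a one-dimensional space, so $\Pi z_t=\xi_tg$.

**Step 1: $\mathbb E\xi_t^2\le4\eta$.** Run two trajectories $S_t,S_t'$ from independent draws of $\bar\pi$, using the same stream. Then
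$$
\mathbb E\langle g_t,g\rangle^2=\mathbb E[g(S_0)g(S_0')g(S_t)g(S_t')].
$$
Let $B$ be the event that the circular distances between $w,w'$ and between $u,u'$ are both at least $\eta$. Its complement has probability at most $4\eta$. The pair dynamics conserve $B$, because $\mathsf H$ changes neither $w$ nor $u$.

On $B$, each trajectory proposes a flip with probability $\eta$ at each step, and they never do so together. Each step therefore multiplies the conditional expectation of $g(S_t)g(S_t')$ by $1-2\gamma$. The contribution of $B$ is at most $(1-2\gamma)^t\sigma^4\le\lambda^{2t}\sigma^4$.

The pair has law $\bar\pi\otimes\bar\pi$ at every time, and under this law $B$ is independent of the two positions. By Cauchy–Schwarz, the contribution of $B^c$ is at most $\mathbb P(B^c)\sigma^4$. Subtracting $(\mathbb E\langle g_t,g\rangle)^2=\lambda^{2t}\sigma^4$ proves the claim.

**Step 2: covariances.** The first inverse step makes $u$ uniform. The second moves that value into $w$ without using it in the Metropolis decision, and then refreshes $(u,a)$. After two inverse steps, $(w,u,a)$ is thus uniform and independent of $x$, so $R^2=R^2\Pi$. Taking adjoints in (1) gives $\Pi R=K\Pi$. Hence
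$$
R^k=R^2K^{k-2}\Pi\qquad(k\ge2). \tag{13}
$$
Also $Rg=g\circ\mathsf H$, so (1) gives $\|R^2g-g\|_2\le2\|Rg-g\|_2=2\sqrt{2\gamma}\,\sigma$.

Since $\mathbb E[z_{t+k}\mid\theta_1,\dots,\theta_t]=R^kz_t$, for $k\ge2$ we obtain
$$
\begin{aligned}
\mathbb E\langle z_t,z_{t+k}\rangle
&=\lambda^{k-2}\Big(\sigma^2\mathbb E\xi_t^2+\mathbb E\big[\xi_t\langle z_t,R^2g-g\rangle\big]\Big)\\
&\le\lambda^{k-2}\sigma^2\big(4\eta+4\sqrt{2\eta\gamma}\big)\le10\gamma\lambda^{k-2}\sigma^2 .
\end{aligned}
$$
The terms with $k=0,1$ are at most $\sigma^2$. Summing gives $\mathbb E\|\frac1T\sum_tz_t\|_2^2\le23\sigma^2/T$.

**Step 3: bias.** By (13), $\|R^tg\|_1\le2\lambda^{t-2}$ for $t\ge2$, and $\|Rg\|_1\le2$. Therefore
$$
\operatorname{err}(\overrightarrow q_T)\le\frac{1+1/\gamma}T+\frac12\sqrt{\frac{23\sigma^2}T}\le\frac2{\eta T}+\frac3{\sqrt{pT}}.\qquad∎
$$

### A.8 Proof of Proposition 5.2

Take $\phi=(1+\cos x)/2$. Then $\langle\phi,h-1\rangle=1/4$. Since $K\cos=e^{-\eta^2/2}\cos$, we have $\phi-P\phi\le\eta^2/4$. The lower bound follows from (8).

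Let $\zeta$ be the standard normal quantile function, with its argument read modulo one. Every proposal is accepted, so the homogeneous map acts on $(x,w,u)$ by
$$
(x,w,u)\mapsto\big(x+\eta\zeta(u+\theta_v),\,-(u+\theta_v),\,w\big).
$$
The first four proposals have arguments $u+\theta_v$, $w+\theta_v$, $-u$ and $-w$. After these four steps, $(w,u)$ has returned to its initial value and $x$ has moved by $\eta V$, where
$$
V=[\zeta(u+\theta_v)-\zeta(u)]+[\zeta(w+\theta_v)-\zeta(w)].
$$
Each bracket is analytic and unbounded on both $(0,1-\theta_v)$ and $(1-\theta_v,1)$, so its law has no atoms. The brackets are independent, and hence $V\ne0$ almost surely.

The map commutes with rotations of $x$. Splitting $t$ by its residue modulo four, we can write $T(\rho-1)$ as four sums of cosines along arithmetic progressions with difference $-\eta V$. Each sum has absolute value at most $1/|\sin(\eta V/2)|$. Since also $|\rho-1|\le1$, the error is at most
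$$
\frac12\,\mathbb E\min\Big(1,\frac4{T|\sin(\eta V/2)|}\Big).
$$
For $T=\lceil c/\eta\rceil$, dominated convergence shows that this tends to $\frac12\mathbb E\min(1,8/(c|V|))$ as $\eta\to0$. That limit tends to zero as $c\to\infty$. ∎

### A.9 Proofs for the finite examples

*Proof of Proposition 5.3.* Take a star with $N$ equally weighted leaves, labelled $\theta+1,\dots,\theta+N$ for a single uniform $\theta$. It satisfies Assumption 3.1. The resulting flow is uniform on $N$ points, so its error is $1-N/m$. The bound on $\Lambda$ follows from (9) with $\phi=\mathbf 1\{x=0\}$, for which $c(\phi)=(1-1/m)/m$.

The flow $\widehat q_{M,T}$ is the empirical measure of $MT=km$ independent uniform points. Its density ratio at any point has the law of $\mathrm{Binomial}(km,1/m)/k$, which converges to that of $\mathrm{Poisson}(k)/k$ as $m\to\infty$. The central limit theorem and Fatou's lemma give
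$$
\liminf_{k\to\infty}\liminf_{m\to\infty}\sqrt k\operatorname{err}(\widehat q_{M,T})\ge\tfrac12\mathbb E|\mathcal N(0,1)|>\tfrac13.\qquad∎
$$

*Proof of Proposition 5.4.* The function $Rh$ equals $2-2/m$ on $\{x_1=0\}$ and $2/m$ on $\{x_1=1\}$. On the same sets, $(I-R)\mathbf 1\{x_1=0\}$ equals $1/m$ and $-1/m$. Hence
$$
\psi=h+(m-2)\mathbf 1\{x_1=0\}
$$
satisfies $(I-R)\psi=h-1$ and $0\le\psi\le3m$. Thus $\Lambda(3m)=0$, and Theorem 4.1 gives the claim for the backward flow.

A forward or ensemble flow with $M$ components is supported on at most $M$ of the $2m$ points. Error at most $1/4$ therefore requires $M\ge3m/2$, which settles the forward case.

Each ensemble component remains in $\{x_1=0\}$ with probability at least $1-T/m$. The ensemble error is thus at least $1/2-T/m$, so it also requires $T\ge m/4$. ∎

*Proof of Proposition 5.5.* The forward flow is the empirical measure of a trajectory started at $*$. This trajectory leaves $*$ at a geometric time $G$ with mean $T/k$, and then visits distinct sites of the cycle up to time $T$. Each of those sites receives mass $1/T>1/(T+1)$, and there are at most $G$ other points. The total variation error is therefore at most $G/(T+1)$, whose mean is at most $1/k$.

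For the backward flow of length $n=T(T+1)/2$, the density ratio at a uniform point is
$$
\rho=\frac2T\,\#\{1\le t\le n:X_t=*\},
$$
where $(X_t)$ is the stationary chain with kernel $R$. This chain starts on the cycle with probability $T/(T+1)$. While there, it has one opportunity every $T$ steps to enter $*$, with success probability $k/T$. It leaves $*$ with probability $k/T$ at each step. The successive holding times are independent.

Let $T\to\infty$ with $k$ fixed. The holding times on the cycle, divided by $T^2$, converge to exponentials of rate $k$. So do the holding times at $*$, divided by $T$. Since $n/T^2\to1/2$, the ratio $\rho$ converges in law to
$$
Y_k=\frac2k\sum_{j=1}^{L}E_j,
$$
where $L\sim\mathrm{Poisson}(k/2)$ and the $E_j$ are standard exponentials, all independent. The variable $Y_k$ has mean $1$ and variance $4/k$, and $\sqrt k(Y_k-1)$ converges in law to $\mathcal N(0,4)$ as $k\to\infty$. Fatou's lemma gives
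$$
\liminf_{k\to\infty}\liminf_{T\to\infty}\sqrt k\operatorname{err}(\overleftarrow q_{T(T+1)/2})\ge\mathbb E|\mathcal N(0,1)|>\tfrac12.\qquad∎
$$
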